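\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=magenta]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Regret}{Regret}

\title{A Short Regret Proof for Factored State MDPs with Linear Value Functions, and a Barrier to Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
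\maketitle

\begin{abstract}
Factored State MDPs (FSMDPs) describe very large reinforcement learning (RL) environments through local, possibly correlated, transition marginals. Deng, Devic and Juba state that if the optimal value function is linear in a suitable local basis, then a polynomial-time algorithm has $\tilde O(\sqrt T)$ regret. We give a one-page proof of their regret inequality, under their hypotheses and with a smaller bound, for a different planner: value iteration that backs up only the linear functions lying below the next value estimate. This planner enumerates the states, so we do not recover the claimed running time. We show that the original statement cannot be recovered. Its algorithm has linear regret on a three-state instance, and unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm attains the bound, even given a variable elimination order of constant width.
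\end{abstract}

\section{Introduction}
An RL environment with exponentially many states may still have a short description, if each state variable is influenced by only a few others. Factored MDPs (FMDPs) formalize this \citep{boutilier}, and \citet{osband} bounded the regret of learning them with the help of a planning oracle.

\citet{deng} proposed FSMDPs, in which the next-state variables need not be conditionally independent. They assume instead that the optimal value function is a combination of $\phi$ local basis functions. Their main theorem (Thm.~3 there) states that an algorithm which plans by a linear program (LP) has, with probability at least $1-3\delta$,
\begin{equation}\label{eq:target}
\Regret(T)\le 30\,\tau\phi WG\sqrt{TJ\big(J\log 2+\log(2N\zeta T^2/\delta)\big)}
\end{equation}
(see \textbf{Sec.}~\ref{sec:prelim} for notation). Their Thm.~2 states that the LP can be solved in polynomial time, given a good variable elimination order.

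We give a short proof of inequality \eqref{eq:target} (\textbf{Thm.}~\ref{thm:regret}). The idea is to turn the planner's constraint around. Their LP looks for linear functions \emph{above} the optimistic Bellman backup. We keep the linear functions \emph{below} it, and back up the best of these at each state. The true value function is always among them, which gives optimism, and ``below'' is the direction in which the regret telescopes. What remains is to estimate scalar means and count visits.

We stress that \textbf{this is not the theorem as originally stated}: our planner is different, and its running time is polynomial in the number of states rather than in the number of state variables. Both departures are forced. The original theorem is false for its own algorithm (\textbf{Prop.}~\ref{prop:counter}), and it is false for every polynomial-time algorithm unless $\mathsf{NP}=\mathsf{RP}$ (\textbf{Thm.}~\ref{thm:hard}). The claim that the LP can be solved efficiently does hold, and \textbf{Appx.}~\ref{app:lp} proves it without a separation oracle. The regret proof, in \textbf{Secs.}~\ref{sec:alg}--\ref{sec:regret}, uses none of these three results.

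\subsection{Related Works}
The closest work is \citet{deng}. We take from it the model, and the observation that bounded weights make independence of the transitions unnecessary. We know of no other proof of \eqref{eq:target}, and of no earlier correction.

Optimism combined with visit counting is the method of \citet{jaksch} and \citet{osband}, and we use it in the bonus form of \citet{azar}. \citet{tian} and \citet{chen} obtain refined bounds for FMDPs with independent factors, also by enumerating states. Backing up one basis function at a time goes back to Koller and Parr \citep[see][]{koller}. Estimating only the expectations that planning needs is in the spirit of \citet{ayoub}.

In our setting $Q^*$ is also a sum of local functions. The model therefore lies in the linear $Q^*/V^*$ class, for which \citet{du} prove sample complexity bounds. They discard every hypothesis that violates $V=\max_aQ$ at some state. Our planner can be seen as a one-sided, step-by-step version of that restriction.

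On the computational side, \citet{guestrin03} solve factored LPs by variable elimination, and \citet{guestrin02} use such LPs to guide exploration. \citet{szita} learn FMDPs in polynomial time, but compete with an approximate planner rather than with the optimal policy. \citet{golowich} and \citet{fan} give efficient algorithms under Bellman completeness, which is not assumed here. \citet{kane22,kane23} prove that RL with linear optimal values is hard for general features. \textbf{Thm.}~\ref{thm:hard} adapts their reductions to local bases of constant width.

\section{Preliminaries}\label{sec:prelim}
We consider a finite MDP with states $\cS$, actions $\cA$, mean reward $R$ and transition kernel $P$. It is run in episodes of $\tau$ steps from an initial distribution $\rho$. We write $x=(s,a)$ and $PV(x)=\E[V(s')\mid x]$. A policy $\mu$ chooses an action $\mu(s,\ell)$ at step $\ell$, and $V^\mu_\ell$ is its expected reward from that step on. The optimal values satisfy
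\[
V^*_{\tau+1}=0,\qquad V^*_\ell(s)=\max_a\,(R+PV^*_{\ell+1})(s,a).
\]
If the learner uses $\mu_k$ in episode $k$, then with $K=\lceil T/\tau\rceil$,
\[
\Regret(T)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=\E_{s\sim\rho}\big[V_1^*(s)-V_1^{\mu_k}(s)\big].
\]
We use two standard inequalities \citep{hoeffding,azuma}.
\begin{itemize}
\item[(H)] The average of $n$ independent $1$-subgaussian variables is more than $t$ from its mean with probability at most $2e^{-nt^2/2}$. A variable in $[-1,1]$ is $1$-subgaussian.
\item[(A)] If $X_1,\dots,X_K\in[0,c]$ are adapted to a filtration, then $\sum_k(\E[X_k\mid\text{past}]-X_k)\le c\sqrt{KL/2}$ with probability at least $1-e^{-L}$.
\end{itemize}

\subsection{Factored State MDPs with Linear Values}
Let $\cS=\cS_1\times\dots\times\cS_m$. A \emph{scope} $Z$ is a set of coordinates, and $x[Z]$ is the restriction of $x$ to them. The hypotheses of \citet{deng} are as follows.

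\begin{assumption}\label{ass}
The learner knows the scopes, the basis and the constants below.
\begin{enumerate}
\item The reward is a sum of $l$ individually observed components $r_i$. Each is $1$-subgaussian with mean in $[0,1]$, and its law depends only on $x[Z_i^R]$.
\item The basis functions $h_1,\dots,h_\phi$ have scopes $Z_j^h$, and $|h_j|\le G$. The law of $s'[Z_j^h]$ depends only on $(s[\Pa(Z_j^h)],a)$.
\item Write $V_w=\sum_jw_jh_j$. For each $\ell$ we have $V^*_\ell=V_{w^*_\ell}$ on all of $\cS$, with $\|w_\ell^*\|_1\le W$.
\item We have $l+1\le\phi$ and $WG\ge1$. Each local argument in items 1 and 2 takes at most $J$ values, which we call its \emph{cells}.
\end{enumerate}
\end{assumption}

In \eqref{eq:target}, coordinates take $\kappa$ values, scopes have size $\zeta$, $J=\kappa^\zeta$, and $N\ge\phi J$ counts the transition marginals.\footnote{We count the action as part of a cell. So, in effect, do \citet{deng}, who sum confidence widths over $J$ cells per scope. If it is not counted, $J$ must be replaced by $|\cA|J$, in their argument as in ours.} The \emph{cost network} joins two state variables if they lie together in some $Z_i^R$, $Z_j^h$ or $\Pa(Z_j^h)$. Eliminating a variable deletes it and joins its neighbors. An elimination order has \emph{width} $\omega$ if each variable has at most $\omega$ neighbors when it is eliminated. \citet{deng} also assume that an order of small width is given. Our regret bound does not need one.

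\section{The Polynomial-Time Guarantee Does Not Hold}\label{sec:neg}
Let $\tilde Q_w(x)$ be the largest value of $R(x)+\sum_jw_jPh_j(x)$ as the reward means and transition marginals range over their confidence sets. In episode $k$, the algorithm of \citet{deng} solves
\begin{equation}\label{eq:lp}
\min\ \sum_sV_{w_1}(s)\quad\text{s.t.}\quad V_{w_\ell}(s)\ge\tilde Q_{w_{\ell+1}}(s,a)\ \ \forall s,a,\ \ell\le\tau,\qquad w_{\tau+1}=0,
\end{equation}
to accuracy $k^{-1/2}$, and acts greedily for $\tilde Q_{w_{\ell+1}}$. Its analysis (Sec.~5 and Appx.~C there) takes the constraint of the chosen action to be tight. But only the \emph{true} values are assumed to be linear. The optimistic values need not be, and then all the constraints at a state can be slack.

\begin{proposition}\label{prop:counter}
There is a three-state instance of \textbf{Assumption}~\ref{ass} on which this algorithm has regret $\frac34K-O(\log(K/\delta))$ after $K$ episodes.
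\end{proposition}
\begin{proof}
Take a single state variable with values $0,1,2$, horizon $\tau=2$, and initial state $0$. At state $0$, the action \emph{stay} pays $3/4$ and remains there, while \emph{leave} pays $1$ and moves to state $1$. States $1$ and $2$ are absorbing and pay $0$. Let $h_1\equiv1$, $h_2=\one[s=0]$, $l=G=1$ and $W=3$. Then $V_2^*=h_2$ and $V_1^*=\frac74h_2$, and leaving at step 1 loses $3/4$.

Write $V_\ell=V_{w_\ell}$. State $2$ is never visited, so its confidence sets always allow the largest mean reward, $1$, and any transition. The basis does not distinguish states $1$ and $2$. Hence every feasible solution has
\[
V_2\ge1\text{ everywhere},\qquad V_1(0)\ge2,\qquad V_1(1)=V_1(2)\ge1+\max_sV_2(s).
\]
The solution $V_1\equiv2$, $V_2\equiv1$ is feasible, with objective $6$. So the computed solution has $1\le V_2\le1+\frac12k^{-1/2}$.

At step 1, \emph{leave} therefore scores at least $2$. After $n$ trials, \emph{stay} scores at most $\frac74+\sqrt{d_k/n}+\frac12k^{-1/2}$, where $d_k=O(\log(k/\delta))$ is the algorithm's confidence parameter for rewards. This is less than $2$ once $k>16$ and $n\ge64d_k$. Thus all but $O(\log(K/\delta))$ episodes begin with \emph{leave}.
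\end{proof}

Changing the confidence sets, the LP or the rule for choosing actions cannot repair the theorem.

\begin{theorem}\label{thm:hard}
Fix $\lambda>0$. Suppose that on every instance of \textbf{Assumption}~\ref{ass} and for every $T$, a randomized algorithm plays $T$ steps in time $\mathrm{poly}(m,\tau,\phi,J,W,T)$ and, with probability at least $1/2$, has regret at most $\mathrm{poly}(m,\tau,\phi,J,W)\,T^{1-\lambda}$. Then $\mathsf{NP}=\mathsf{RP}$. This holds even if the algorithm need only handle FMDPs with known transitions, seven actions, $G=1$, and a given elimination order of width $11$.\footnote{\citet{deng} take all domains, and all scopes, to have equal sizes. In both of our constructions this can be arranged by duplicating values and actions and adding dummy variables. The width remains constant.}
\end{theorem}

Bound \eqref{eq:target} with $\delta=1/6$ is a guarantee of this form. The proof is in \textbf{Appx.}~\ref{app:hard}.

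\section{Algorithm}\label{sec:alg}
\subsection{Optimistic Estimates}
Each step reveals $d=l+\phi\le2\phi$ scalar \emph{signals}:
\[
r_1,\dots,r_l,\qquad h_1(s')/G,\dots,h_\phi(s')/G.
\]
Signal $i$ is $1$-subgaussian, and its law depends only on which of its cells contains $x$. If $f_i(x)$ is its mean, then
\begin{equation}\label{eq:backup}
(R+PV_w)(x)=\sum_{i=1}^lf_i(x)+G\sum_{j=1}^\phi w_jf_{l+j}(x).
\end{equation}
At the start of an episode, let $n_i(x)$ be the number of past visits to that cell. Let $\hat f_i(x)$ be the average of signal $i$ over these visits, clipped to $[0,1]$ for rewards and to $[-1,1]$ otherwise. With no visits, set $\hat f_i(x)=0$. Put $B=WG$, $\beta(0)=2$ and
\[
\beta(n)=\min\Big\{2,\ \sqrt{\tfrac2n\log\big(2\phi Jn(n+1)/\delta\big)}\Big\},\qquad b(x)=B\sum_{i=1}^d\beta(n_i(x)).
\]
The optimistic version of \eqref{eq:backup} is
\[
\hat Q_w(x)=\sum_{i=1}^l\hat f_i(x)+G\sum_{j=1}^\phi w_j\hat f_{l+j}(x)+b(x).
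\]

\subsection{Planning with Linear Lower Bounds}
\begin{algorithm}[H]
\caption{Value iteration over linear lower bounds}\label{alg}
\begin{algorithmic}
\FOR{episode $k=1,2,\dots$}
\STATE form $\hat Q$ from the previous episodes, and set $U_{\tau+1}=0$
\FOR{$\ell=\tau,\dots,1$}
\STATE $\cW_{\ell+1}=\{w:\ \|w\|_1\le W,\ \ V_w(s)\le U_{\ell+1}(s)\text{ for all }s\}$
\STATE for each $s$, set $U_\ell(s)=\max_a\max_{w\in\cW_{\ell+1}}\hat Q_w(s,a)$ and let $\mu_k(s,\ell)$ be a maximizing action
\ENDFOR
\STATE play $\mu_k$ for one episode
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $\hat Q_0\ge0$, induction gives $U_\ell\ge0$. So each compact set $\cW_{\ell+1}$ contains $0$, and the maxima exist. The maximizing $w$ may vary with $s$, and $U_\ell$ need not be linear.

\subsection{Runtime}
The function $\hat Q_w(x)$ is affine in $w$. An episode therefore requires $\tau|\cS||\cA|$ LPs, each with $O(\phi)$ variables and $|\cS|+O(\phi)$ constraints. The algorithm uses no oracle, and needs to know neither $T$ nor $\rho$.

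\section{Regret Analysis}\label{sec:regret}
\begin{theorem}\label{thm:regret}
Let \textbf{Assumption}~\ref{ass} hold, let $0<\delta<1/3$, and put $L=\log(2\phi JT^2/\delta)$. With probability at least $1-3\delta$, \textbf{Alg.}~\ref{alg} satisfies
\[
\Regret(T)\le22\,\tau\phi WG\sqrt{KJL}.
\]
Since $K\le T$ and $\phi J\le N\zeta$, it satisfies \eqref{eq:target}.
\end{theorem}

\begin{proof}
\emph{Step 1: the estimates are accurate.} The successive samples of one signal in one cell are i.i.d.\ (if the visits stop, extend the sequence by fresh samples). Clipping only reduces the error. By (H) and a union bound over signals, cells and sample sizes, $|\hat f_i(x)-f_i(x)|\le\beta(n_i(x))$ holds for all $i$, all $x$ and all episodes, except with probability
\[
dJ\sum_{n\ge1}\frac{\delta}{\phi Jn(n+1)}\le2\delta.
\]
When $\|w\|_1\le W$, each coefficient in \eqref{eq:backup} has absolute value at most $B$. So on this event,
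\begin{equation}\label{eq:sandwich}
R+PV_w\ \le\ \hat Q_w\ \le\ R+PV_w+2b\qquad\text{whenever }\|w\|_1\le W.
\end{equation}

\emph{Step 2: the bonuses pay for the regret.} Fix an episode $k$ in which \eqref{eq:sandwich} holds, and put $w^*_{\tau+1}=0$. If $U_{\ell+1}\ge V^*_{\ell+1}$, then $w^*_{\ell+1}\in\cW_{\ell+1}$, and the first inequality in \eqref{eq:sandwich} gives $U_\ell\ge V^*_\ell$. By induction, $U_1\ge V_1^*$.

Next let $x=(s,\mu_k(s,\ell))$, and let $w\in\cW_{\ell+1}$ attain $U_\ell(s)$. The second inequality in \eqref{eq:sandwich} and $V_w\le U_{\ell+1}$ give
\begin{equation}\label{eq:onestep}
U_\ell(s)=\hat Q_w(x)\le R(x)+PU_{\ell+1}(x)+2b(x).
\end{equation}
Take expectations along the episode's trajectory $x_1,\dots,x_\tau$ and sum over $\ell$. The $U$ terms telescope, leaving
\begin{equation}\label{eq:episode}
\Delta_k\le\E_{s\sim\rho}\big[U_1(s)-V_1^{\mu_k}(s)\big]\le\E[X_k\mid\text{past}],\qquad\text{where }X_k=2\sum_{\ell=1}^\tau b(x_\ell).
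\end{equation}

\emph{Step 3: the bonuses are small.} Consider the $u$th visit to a cell of some signal. The count $n$ in use at that time satisfies $u-\tau\le n<T$. If $n\ge1$, then $u\le2\tau n$ and $\beta(n)\le\sqrt{2L/n}$. If $n=0$, then $u\le\tau$ and $\beta(n)=2\le2\sqrt L$. In both cases $\beta(n)\le2\sqrt{\tau L/u}$.

A cell visited $v$ times thus contributes at most $4\sqrt{\tau Lv}$ in total. Each signal has $K\tau$ visits spread over at most $J$ cells, so by Cauchy--Schwarz it contributes at most $4\tau\sqrt{KJL}$. Hence, on every run,
\[
\sum_{k=1}^KX_k\le8Bd\tau\sqrt{KJL}.
\]
Also $0\le X_k\le4Bd\tau$ on every run. By (A), except with probability $e^{-L}\le\delta$,
\[
\sum_{k=1}^K\E[X_k\mid\text{past}]\le(8+2\sqrt2)\,Bd\tau\sqrt{KJL}\le22\,\tau\phi B\sqrt{KJL}.
\]
Together with \eqref{eq:episode} and Step 1, this proves the theorem.
\end{proof}

\begin{remark}
The proof also shows what the LP does guarantee. Suppose that in each episode we have weights of norm at most $W$ that are feasible for \eqref{eq:lp} with $\hat Q$ in place of $\tilde Q$. Set $U_\ell=V_{w_\ell}$ and act greedily. Then $U_\ell\ge V_\ell^*$ by induction, and \eqref{eq:onestep} acquires the extra term $U_\ell(s)-\max_a\hat Q_{w_{\ell+1}}(s,a)$. So the regret is at most the bound above plus the total expected slack along the trajectories. \textbf{Prop.}~\ref{prop:counter} illustrates why slack cannot be ignored.
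\end{remark}

\paragraph{Discussion}
The analysis of \citet{deng} constructs an optimistic model. It then bounds planning error, a value martingale, reward error and transition error separately, and imports both an $L_1$ deviation inequality and a lemma on sums of confidence widths. Here there is no optimistic model, rewards and transitions are treated together, and only (H) and (A) are imported. Estimating means rather than distributions removes the term $J\log2$ from \eqref{eq:target}. Our bound also has $K=\lceil T/\tau\rceil$ in place of $T$.

\section{Future Work}
By \textbf{Thm.}~\ref{thm:hard}, efficient learning needs more than a linear $V^*$ and a narrow cost network. Both of our negative results use cells that the learner never visits. We ask whether a polynomial-time algorithm exists when every cell can be reached with non-negligible probability, or under another condition on the true MDP that is weaker than Bellman completeness. We have also not determined the best dependence of the regret on $\phi$ and $\tau$.

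\begin{thebibliography}{99}\small
\bibitem[Ayoub et~al.(2020)]{ayoub} A.~Ayoub, Z.~Jia, C.~Szepesv\'ari, M.~Wang, and L.~Yang. Model-based reinforcement learning with value-targeted regression. \emph{ICML}, 2020.
\bibitem[Azar et~al.(2017)]{azar} M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem[Azuma(1967)]{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.
\bibitem[Boutilier et~al.(1995)]{boutilier} C.~Boutilier, R.~Dearden, and M.~Goldszmidt. Exploiting structure in policy construction. \emph{IJCAI}, 1995.
\bibitem[Chen et~al.(2021)]{chen} X.~Chen, J.~Hu, L.~Li, and L.~Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. \emph{ICLR}, 2021. arXiv:2008.13319.
\bibitem[Deng et~al.(2022)]{deng} Z.~Deng, S.~Devic, and B.~Juba. Polynomial time reinforcement learning in factored state MDPs with linear value functions. \emph{AISTATS}, PMLR 151:11280--11304, 2022. arXiv:2107.05187.
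\bibitem[Du et~al.(2021)]{du} S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021. arXiv:2103.10897.
\bibitem[Fan(2026)]{fan} C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
\bibitem[Golowich and Moitra(2024)]{golowich} N.~Golowich and A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.
\bibitem[Guestrin et~al.(2002)]{guestrin02} C.~Guestrin, R.~Patrascu, and D.~Schuurmans. Algorithm-directed exploration for model-based reinforcement learning in factored MDPs. \emph{ICML}, 2002.
\bibitem[Guestrin et~al.(2003)]{guestrin03} C.~Guestrin, D.~Koller, R.~Parr, and S.~Venkataraman. Efficient solution algorithms for factored MDPs. \emph{JAIR}, 19:399--468, 2003.
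\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58:13--30, 1963.
\bibitem[Jaksch et~al.(2010)]{jaksch} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11:1563--1600, 2010.
\bibitem[Kane et~al.(2022)]{kane22} D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
\bibitem[Kane et~al.(2023)]{kane23} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan, C.~Szepesv\'ari, and G.~Weisz. Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940, 2023.
\bibitem[Koller and Parr(2000)]{koller} D.~Koller and R.~Parr. Policy iteration for factored MDPs. \emph{UAI}, 2000.
\bibitem[Osband and Van~Roy(2014)]{osband} I.~Osband and B.~Van~Roy. Near-optimal reinforcement learning in factored MDPs. \emph{NIPS}, 2014.
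\bibitem[Szita and L\H{o}rincz(2009)]{szita} I.~Szita and A.~L\H{o}rincz. Optimistic initialization and greediness lead to polynomial time learning in factored MDPs. \emph{ICML}, 2009. arXiv:0904.3352.
\bibitem[Tian et~al.(2020)]{tian} Y.~Tian, J.~Qian, and S.~Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. \emph{NeurIPS}, 2020.
\end{thebibliography}

\appendix

\section{Hardness at Constant Width}\label{app:hard}
We prove \textbf{Thm.}~\ref{thm:hard} by reduction from 3-SAT. As in \citet{kane22}, the learner edits an assignment clause by clause, and the value is a polynomial whose degree is chosen after the learner is fixed. As in \citet{kane23}, this polynomial truncates an exponential of the distance to a satisfying assignment.

The additional task here is to make the value a sum of local terms on an entire product space. We give each monomial a private copy of its variables, and add local rewards that make the Bellman equation exact. These rewards are undetectably small when the copies agree, as they do on every trajectory.

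\subsection{A Game on Assignments}
Let $F$ be a formula whose clauses each have three distinct variables. By padding, assume that it has $n$ variables and $n$ clauses, with $n$ large. Let $p\ge3$ be an integer constant, to be chosen later, and put
\[
q=(n+1)^p,\qquad\epsilon=1/q,\qquad\gamma=1-\epsilon,\qquad\tau=q^2,\qquad\cD=\{S\subseteq[n]:|S|\le p\}.
\]
Note that $|\cD|\le q$. A \emph{configuration} $c$ consists of a flag $\alpha\in\{0,1\}$ and a \emph{copy} $v^S\in\{0,1\}^S$ for each $S\in\cD$. It is \emph{consistent} if all its copies are restrictions of a single assignment $v$.

Let $C_t$ be the variable set of clause $t\bmod n$, and let $\dist$ denote Hamming distance. In \emph{move $t$}, the action names one of the seven assignments $a\in\{0,1\}^{C_t}$ that satisfy this clause. The flag is multiplied by a fresh Bernoulli variable of mean $\gamma^{\dist(v^{C_t},a)}$. Then $a$ overwrites the variables of $C_t$ in every copy. Call the result $c'$.

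Suppose that $F$ is satisfiable, and fix a satisfying assignment $z$. Define
\[
\chi_S(c)=\prod_{i\in S}\big(-\epsilon\,\one[v_i^S\ne z_i]\big),\qquad\Phi(c)=\alpha\sum_{S\in\cD}\chi_S(c).
\]
On consistent configurations, $\Phi$ is the degree-$p$ truncation of $\alpha\gamma^{\dist(v,z)}$. On all configurations,
\begin{equation}\label{eq:small}
\chi_\emptyset=1,\qquad\sum_{S\ne\emptyset}|\chi_S|\le(1+\epsilon)^n-1=o(1).
\end{equation}
Fix $t$ and write $C=C_t$. For each $I\in\cD$ disjoint from $C$, define
\begin{align*}
\Phi_I(c)&=\alpha\sum_{S\in\cD:\ S\setminus C=I}\chi_S(c),\\
A_I(c,a)&=\alpha\,\chi_I(c)\Big(\gamma^{\dist(v^C,z[C])}-\gamma^{\dist(v^C,a)+\dist(a,z[C])}\Big),\\
e_{t,I}(c,a)&=\Phi_I(c)-\E\,\Phi_I(c')-A_I(c,a).
\end{align*}

\begin{lemma}\label{lem:game}
For every $t$ and every configuration $c$:
\begin{enumerate}
\item[(a)] $\max_a\big[\sum_Ie_{t,I}(c,a)+\E\,\Phi(c')\big]=\Phi(c)$.
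\item[(b)] $|e_{t,I}(c,a)|\le5$ for all $I$ and $a$. If $c$ is consistent, then $|e_{t,I}(c,a)|\le14\epsilon^{p+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $\sum_I\Phi_I=\Phi$, the expression to be maximized equals $\Phi(c)-\sum_IA_I(c,a)$. The difference of powers in $A_I$ does not depend on $I$. It is nonnegative by the triangle inequality, and it vanishes for the available action $a=z[C]$. Finally, $\sum_I\chi_I\ge0$ by \eqref{eq:small}.

(b) We have $|\Phi_I|\le2$ by \eqref{eq:small}, and $|A_I|\le1$. This gives the first bound. If $c$ is consistent, then
\[
\alpha\chi_I\gamma^{\dist(v^C,z[C])}=\alpha\chi_I\prod_{i\in C}\big(1-\epsilon\,\one[v_i\ne z_i]\big)
\]
expands into eight monomials. Those of degree at most $p$ sum to $\Phi_I(c)$. There are at most seven others, each of size at most $\epsilon^{p+1}$. The same applies to $c'$, which is consistent, has the same $\chi_I$, holds $a$ on $C$, and has expected flag $\alpha\gamma^{\dist(v^C,a)}$. Subtracting, we find that $\Phi_I(c)-\E\,\Phi_I(c')$ is within $14\epsilon^{p+1}$ of $A_I(c,a)$.
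\end{proof}

\subsection{The Factored MDP}
We record the history in the state and pay all rewards at the end. This keeps $V^*_\ell$ linear for every $\ell$, even at states with too little time left to finish the game.

\paragraph{Transitions.}
The state consists of a clock $\theta\in[\tau+1]$ and $\tau$ \emph{registers}. Register $t$ holds an arbitrary list $(c_1,a_1,\dots,a_{t-1},c_t)$ of configurations and actions. It has one state variable for each flag, each copy and each action in the list.

On action $a$, the clock becomes $\min(\theta+1,\tau+1)$ and register 1 is unchanged. Simultaneously for all $t<\tau$, register $t+1$ receives the old contents of register $t$, then $a$, then the result of applying move $t$ with action $a$ to that register's $c_t$. Different registers use independent coins. The next-state variables are thus conditionally independent, so this is an FMDP. Initially $\theta=1$, all flags are $1$, all copies are zero, and all stored actions are the first action.

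\paragraph{Rewards and values.}
Reading the list from register $t$, define
\[
\Psi_t=\sum_{u<t}\sum_Ie_{u,I}(c_u,a_u)+\sum_{S\in\cD}\alpha(c_t)\chi_S(c_t).
\]
There is one reward component for each of the $l\le\tau q=q^3$ terms of $\Psi_\tau$. It is zero unless $\theta=\tau$. When $\theta=\tau$, it is an independent Bernoulli variable of mean $\frac12+\frac1{10}(\text{the term})$. This mean lies in $[0,1]$ by \textbf{Lemma}~\ref{lem:game}(b).

\textbf{Lemma}~\ref{lem:game}(a) gives $\max_a\E[\Psi_{t+1}(s')\mid s,a]=\Psi_t(s)$ at every state. Starting from step $\ell$, the clock reads $\tau$ exactly once if $\ell\le\theta\le\tau$, and never otherwise. Downward induction on $\theta$ therefore shows that, at \emph{every} state,
\begin{equation}\label{eq:vstar}
V_\ell^*=\sum_{t=\ell}^\tau\one[\theta=t]\Big(\frac l2+\frac{\Psi_t}{10}\Big).
\end{equation}

\paragraph{Scopes and width.}
For $u\le t$ and $I\in\cD$ disjoint from $C_u$, let the \emph{bag} $(t,u,I)$ consist of the clock and the following variables of register $t$:
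\begin{itemize}
\item the action $a_u$, if $u<t$;
\item the flag of $c_u$ and its copy $v^{C_u}$;
\item the at most eight copies $v^S$ of $c_u$ with $S\setminus C_u=I$.
\end{itemize}
A bag has at most 12 variables. Give the term $e_{u,I}$ of $\Psi_t$ the bag $(t,u,I)$ as its scope. Give the term $\alpha\chi_S$ the scope $\{\theta,\alpha,v^S\}$, which lies in bag $(t,t,S\setminus C_t)$. For $t>1$, the parents of these two scopes lie in bags $(t-1,u,I)$ and $(t-1,t-1,S\setminus C_{t-1})$, respectively. Scopes in register 1 are their own parents. So every edge of the cost network lies within a bag.

For each pair $(t,u)$, first eliminate the copies $v^S$ with $S\ne C_u$, each of which lies in just one bag. Then eliminate $v^{C_u}$, $\alpha$ and $a_u$, whose only remaining neighbors are one another and the clock. Eliminate the clock after all pairs are done. This order has width at most $11$.

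\paragraph{Basis and size.}
Take as basis the indicators of all assignments to the scopes of all terms of $\Psi_1,\dots,\Psi_\tau$. By \eqref{eq:vstar}, each $V_\ell^*$ is a combination of these with coefficients of size at most $l$. So \textbf{Assumption}~\ref{ass} holds with $G=1$ and $W=l\phi$.

There are at most $\tau^2(q+2)+1$ variables and $\tau^2q$ scopes, and each variable takes at most $\tau+1$ values. Hence $m,\tau,\phi,J,W\le q^{O(1)}$, \emph{with an exponent that does not depend on $p$}. Everything except the reward means can be computed from $F$ without knowing $z$.

\subsection{Completing the Reduction}
\begin{proof}[Proof of \textbf{Thm.}~\ref{thm:hard}]
By the size bounds, there is an integer $\nu\ge1$, independent of $p$, such that the learner's regret over $K=q^\nu$ episodes is at most $K/20$ with probability at least $1/2$. Choose $p=\nu+3$, so that
\begin{equation}\label{eq:tiny}
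Kl\epsilon^{p+1}\le1/q.
\end{equation}
At the last step of an episode, register $\tau$ holds an actual play $(c_1,a_1,\dots,c_\tau)$ of the game, so all its configurations are consistent. Call the episode \emph{successful} if one of their assignments satisfies $F$.

To decide $F$, simulate the learner for $K$ episodes, using the true transitions and a fair coin for each reward component at $\theta=\tau$. Accept as soon as an episode is successful. Reject if none is, or if the learner exceeds its time bound. This takes polynomial time and never accepts an unsatisfiable formula. Now suppose that $F$ is satisfiable.

\emph{Unsuccessful episodes lose the flag.} If $n$ consecutive moves flip no bit, the current assignment satisfies every clause. So an unsuccessful episode has at least $\lfloor(\tau-1)/n\rfloor$ moves that flip a bit. The flag survives each of them with conditional probability at most $\gamma$. Since $n<q^{1/3}$, every policy has
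\begin{equation}\label{eq:flag}
\Pr[\text{unsuccessful and }\alpha(c_\tau)=1]\le\gamma^{\lfloor(\tau-1)/n\rfloor}\le e^{-\sqrt q}.
\end{equation}

\emph{With the true rewards, the learner succeeds.} Let $\sigma_k$ be the success probability of $\mu_k$. By \eqref{eq:small}, \textbf{Lemma}~\ref{lem:game}(b) and \eqref{eq:tiny}, an episode begins with $\Psi_1\ge1-o(1)$ and ends with $\Psi_\tau\le\alpha(c_\tau)+o(1)$. Then \eqref{eq:vstar} and \eqref{eq:flag} give
\[
10\Delta_k=\Psi_1-\E_{\mu_k}\Psi_\tau\ge1-\sigma_k-o(1).
\]
So with probability at least $1/2$, the average of $\sigma_1,\dots,\sigma_K$ is at least $1/2-o(1)$. Taking expectations, some episode is successful with probability at least $1/4-o(1)$.

\emph{Fair coins are as good.} Rewards arrive only after the play is complete. If $\alpha(c_\tau)=0$, every reward mean is within $2\epsilon^{p+1}$ of $1/2$. By \eqref{eq:tiny} and \eqref{eq:flag}, the true and simulated runs can therefore be coupled to agree until the first successful play is complete, except with probability
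\[
K\big(e^{-\sqrt q}+2l\epsilon^{p+1}\big)=o(1).
\]
The simulation thus accepts with probability at least $1/4-o(1)$. Repeating it a constant number of times puts 3-SAT in $\mathsf{RP}$.
\end{proof}

\section{Solving the Original LP}\label{app:lp}
The planning theorem of \citet{deng} follows directly from the construction of \citet{guestrin03}, which we reproduce.

\begin{proposition}
Given an elimination order of width $\omega$, program \eqref{eq:lp} is equivalent to an explicit LP of size $\mathrm{poly}(m,\tau,\phi,|\cA|,\kappa^{\omega+1})$. It can therefore be solved in polynomial time.
\end{proposition}
\begin{proof}
In each cell, the confidence sets give an upper bound on the reward mean, or an interval $[g^-,g^+]$ for $Ph_j$ whose endpoints are found by small LPs. For fixed $\ell$ and $a$, the constraints then read $\max_s\sum_eF_e(s)\le0$. Here each $F_e$ is a table over one scope. Each entry is a constant, a term $-w_{\ell,j}h_j$, or a term $\max(w_{\ell+1,j}g^-,\,w_{\ell+1,j}g^+)$. Replace the entry by a new variable that is bounded below by these one or two affine forms.

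To eliminate $s_i$, replace the tables that involve it by one table $F'$ of new variables, indexed by the assignments $y$ to its neighbors. Require $F'(y)\ge\sum_eF_e(y,s_i)$ for all $y$ and $s_i$, where the sum is over the replaced tables. This adds at most $\kappa^{\omega+1}$ constraints. When no state variable is left, require the remaining scalars to sum to at most $0$.

No replacement can decrease $\max_s\sum_eF_e(s)$, and none changes it if the new variables take their least allowed values. So the feasible weights are the same as before. Finally, the objective coefficient $\sum_sh_j(s)$ is $|\cS|$ times the average entry in the table of $h_j$.
\end{proof}

\end{document}
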